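# A Pointwise Estimator Is Worth Exactly Three Samples: Linearizing High-Dimensional Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Most algorithms for high-dimensional linear contextual bandits estimate each arm's parameter and plug in the current context. The HOPE algorithm of Zhao, Chen and Zheng instead fits a new *pointwise* estimator to every context. We ask how much this freedom can be worth when contexts are Gaussian with unknown covariance.

For estimation, the worst-case answer is exactly three samples. Every pointwise estimator using $n$ samples is matched, on every instance and in every dimension, by a plug-in estimator using $n+3$. Yet for every $n$ there are model classes on which a pointwise estimator with $n$ samples has risk near zero, while every plug-in estimator with $n+2$ samples has nearly trivial risk.

For decisions, we convert any adaptive bandit algorithm into one that fixes linear scores before seeing each context. With two jointly Gaussian arms, or a fixed number of independent arms with comparable signal variances, regret grows by a constant factor. With three correlated arms, no such conversion exists.

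## 1 Introduction

In a linear contextual bandit, an agent must predict each arm's reward from its current context. When the dimension $p$ exceeds the horizon $T$, prediction requires structure. Lasso methods use sparse parameters [4], and ridgeless least squares uses decaying covariance eigenvalues [11]. Both are *plug-in* methods: they compute a vector $b$ and predict $\langle b,x\rangle$.

Zhao, Chen and Zheng [17] handle both structures through the pointwise estimator (PWE) of [18]. Their algorithm, HOPE, waits for the context $x$, transforms the regression around it, and solves a new Lasso problem. The resulting prediction is generally nonlinear in $x$. This suggests a question about their model:

> *How much can be gained by seeing the context before committing to a linear rule?*

If the covariance were known, a nonlinear prediction could be projected onto the linear functions at no cost. With $p\gg T$ it cannot in general be learned, so one might expect a gain that grows with $p$. Our contributions are as follows.

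- ***An exact threshold.*** Three extra unlabeled contexts always remove the advantage of pointwise estimation (Theorem 1). Our main result is the converse against all plug-in estimators: two extra samples, even labeled, can leave the advantage as large as possible (Theorem 2 and Corollary 1).
- ***Adaptive algorithms.*** We linearize entire bandit algorithms, including ones that never estimate rewards. The regret comparison holds instance by instance, with no dependence on $p$ or $T$ (Theorems 3 and 4).
- ***Boundaries.*** The bandit conversion fails for three correlated arms (Theorem 5). The estimation result fails for sub-Gaussian contexts (Proposition 1).

## 2 Problem Formulation

**Contexts.** We use the model of [17]. In round $t$, arm $i\in[K]$ has a context $x_t^{(i)}\sim\mathcal N(0,\Sigma^{(i)})$ in $\mathbb R^p$. Each $\Sigma^{(i)}$ is unknown, and we assume it is positive definite. The tuples $x_t=(x_t^{(i)})_{i\le K}$ are i.i.d. over rounds, but arms may be dependent within a round.

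**Rewards.** Pulling arm $i$ yields $\langle\theta^{(i)},x_t^{(i)}\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

**The Decision Objective.** A *policy* $\pi$ maps a tuple of contexts to an arm. Its one-round regret is
$$r(\pi)=\mathbb E\Big[\max_i\langle\theta^{(i)},x^{(i)}\rangle-\langle\theta^{(\pi(x))},x^{(\pi(x))}\rangle\Big].$$
An algorithm $\mathcal A$ chooses $\pi_t$ from its history and random seed, and has regret $R_{\mathcal A}(T)=\sum_{t\le T}\mathbb E\,r(\pi_t)$. It is a *plug-in algorithm* if every $\pi_t$ has the form $\arg\max_i\langle b^{(i)},x^{(i)}\rangle$, with ties going to the smallest index. We write $r(b)$ for the regret of such a policy.

**The Estimation Objective.** Fix one arm, with instance $(\Sigma,\theta)$ and $n$ i.i.d. labeled samples $\mathcal D_n$. A *pointwise estimator* is any measurable $f(\mathcal D_n,x)$, possibly randomized. Its risk is $\mathbb E(f(\mathcal D_n,x)-\langle\theta,x\rangle)^2$ for a fresh context $x$.

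A *plug-in estimator* has $f=\langle b(\mathcal D_n),x\rangle$. Its risk is $\mathbb E\|b-\theta\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. For a class $\mathcal P$ of instances, $\mathrm{PW}_n(\mathcal P)$ and $\mathrm{PL}_n(\mathcal P)$ denote the minimax risks of the two kinds of estimator.

**Notation.** The letter $C$ denotes absolute constants. The $H_k$ are the orthonormal Hermite polynomials, and $f_{[k]}$ is the degree-$k$ Hermite component of $f$ under the relevant Gaussian law.

Let $\omega_m$ be the uniform law on the unit sphere of $\mathbb R^m$, and put $\mu_{m,j}=\int a_1^j\,d\omega_m(a)$. This vanishes for odd $j$ and equals $(j-1)!!/(m(m+2)\cdots(m+j-2))$ for even $j$. For odd $k$, define
$$c_{m,k}:=k\mu_{m,k-1}=\prod_{j=1}^{(k-1)/2}\frac{2j+1}{m+2j-2},\qquad\text{so that}\quad c_{m+2,k}=m\mu_{m,k+1}.\tag{1}$$

## 3 The Previously Known Conversions

There are three standard ways to turn a nonlinear predictor $f$ into a linear one.

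**Projection.** The best linear approximation $\Sigma^{-1}\mathbb E[xf(x)]$ has no larger risk than $f$. Similar rounding works for metric losses when the context law is known [1].

**Refitting.** One can regress $f(x_l)$ on $m$ unlabeled contexts $x_l$.

**Average derivatives.** By Stein's identity the projection equals $\mathbb E\nabla f(x)$, which can be estimated by $m^{-1}\sum_l\nabla f(x_l)$ [8].

**Limitations.** Projection needs $\Sigma$. Minimum-norm refitting has error $(1-m/p)\|\theta\|^2$ for $m\le p$, even when $\Sigma=I$ and $f=\langle\theta,\cdot\rangle$. The average derivative has variance $m^{-1}\sum_{k\ge2}k\|f_{[k]}\|^2$, which the risk of $f$ does not control.

## 4 A Covariance-Free Linearization

### 4.1 Linearizing an Estimator

Let $X=[x_1,\dots,x_m]$ have i.i.d. $\mathcal N(0,\Sigma)$ columns. For every unit vector $a$, the combination $Xa$ is again $\mathcal N(0,\Sigma)$. For smooth $f$, average the gradient over all these combinations:
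$$L_mf(X)=\int\nabla f(Xa)\,d\omega_m(a).\tag{2}$$
Appendix B.1 extends this definition to all Borel $f$, without reference to $\Sigma$.

**Lemma 1.** *For $m\ge3$ and $f\in L^2(\mathcal N(0,\Sigma))$, the map $L_m$ is linear up to null sets, and*
$$\mathbb E\|L_mf(X)\|_\Sigma^2=\sum_{k\text{ odd}}c_{m,k}\|f_{[k]}\|^2.$$

Note that $c_{3,k}=1$ for every odd $k$. The operator (2) is the Rao–Blackwellized average derivative, and the lemma is a short computation with Mehler's formula. We use it as a tool and claim no priority for the identity itself.

### 4.2 Rounding a Policy with Two Arms

Let $x\sim\mathcal N(0,\Sigma)$, and let the reward gap be $\langle\Delta,x\rangle$ with $\Delta\ne0$. Code the two arms as $\pm1$. A policy then has regret
$$r_\Delta(\pi)=\tfrac12\mathbb E\big[|\langle\Delta,x\rangle|-\pi(x)\langle\Delta,x\rangle\big].$$

**Lemma 2.** *Let $w=L_7\pi(X)$ and $\Lambda=\frac8{15}\|X^\top\Delta\|$. Then*
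$$\mathbb E\|\Lambda w-\Delta\|_\Sigma^2\le C\|\Delta\|_\Sigma\,r_\Delta(\pi),\qquad \mathbb E\,r_\Delta(\operatorname{sign}\langle w,\cdot\rangle)\le C\,r_\Delta(\pi).$$
*In the second bound, $w=0$ is replaced by a fixed nonzero vector.*

### 4.3 Rounding a Policy with Independent Arms

For $\zeta\in\{\pm1\}^K$, write $\zeta\circ x=(\zeta_ix^{(i)})_i$. From a policy $\pi$ we extract a comparison of arm 1 with each arm $j\ge2$. Set $\pi_j(x)=1$ if some $\zeta$ satisfies
$$\big(\zeta_1=\zeta_j=1\text{ and }\pi(\zeta\circ x)=1\big)\quad\text{or}\quad\big(\zeta_1=\zeta_j=-1\text{ and }\pi(\zeta\circ x)=j\big),$$
and set $\pi_j(x)=-1$ otherwise.

Let $X$ hold seven stacked context tuples, and let $Z\in\mathbb R^{p\times3}$ hold three further contexts of arm 1. Denote blocks $1$ and $j$ of $L_7\pi_j(X)\in\mathbb R^{Kp}$ by $u_j$ and $-v_j$. We put the comparisons on a common scale by setting
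$$b^{(1)}=\frac{u_2}{\|Z^\top u_2\|},\qquad b^{(j)}=\frac{v_j}{\|Z^\top u_j\|}\quad(j\ge2).\tag{3}$$
A zero or undefined vector is replaced by a fixed nonzero one.

Let $s_i=\|\theta^{(i)}\|_{\Sigma^{(i)}}>0$ and $\kappa=s_{\max}/s_{\min}$. Assumption 1(A) of [17] makes $\kappa$ a constant.

**Lemma 3.** *If the arms' contexts are independent, then $\mathbb E\,r(b)\le CK^22^K\kappa^3\,r(\pi)$.*

## 5 The SPIN Algorithm

Rounding changes which arms are pulled, so it also changes the data an adaptive algorithm would receive. SPIN (**S**phere-averaged **P**lug-**IN**) repairs this with random sign changes and rejection sampling. It has two versions.

- **Two arms.** Round by Lemma 2, applied to the stacked or shared context $x$. The *pattern* of $x$ is $\operatorname{sign}\langle w,x\rangle$. Pattern $+1$ is assigned to arm 1 and pattern $-1$ to arm 2. One uniform sign $\zeta_1=\zeta_2$ is applied to both contexts.
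- **Independent arms.** Round by (3). The pattern is $(\operatorname{sign}\langle b^{(i)},x^{(i)}\rangle)_i$. Arm $i$ is assigned the pattern whose only positive entry is the $i$th. The signs $\zeta_i$ are independent and uniform.

In both versions, the rounded policy is a plug-in policy that pulls arm $i$ whenever the pattern assigned to $i$ occurs.

> **Algorithm SPIN($\mathcal A$)**
> 1. Pull arm 1 for ten rounds (seven in the two-arm version) and store the contexts. Start an internal copy of $\mathcal A$.
> 2. Let $\pi$ be the next policy of $\mathcal A$. Round it using the stored contexts.
> 3. Play the rounded policy once, observing contexts $x$, arm $I$ and reward $y$. Draw $\zeta$ and set $x'=\zeta\circ x$.
> 4. If the pattern of $x$ is the one assigned to $\pi(x')$, give $(x',I,\zeta_Iy)$ to $\mathcal A$ and go to step 2. Otherwise go to step 3.

## 6 Theoretical Analysis

We begin with estimation and then treat four bandit scenarios. All proofs are in the appendices.

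| Setting | Cost of using plug-in rules | Result |
|---|---|---|
| Gaussian estimation | 3 samples; 2 can fail completely | Theorems 1, 2 |
| Sub-Gaussian estimation | $\Omega(p)$ samples | Proposition 1 |
| Explore-then-commit | 3 rounds, same risk-based bound | Proposition 2 |
| Any algorithm, two arms | absolute constant factor | Theorem 3 |
| Any algorithm, independent arms | factor depending on $K,\kappa$ | Theorem 4 |
| Three correlated arms | factor $\Omega(\sqrt{\log T})$ | Theorem 5 |

**Theorem 1.** *Let $f$ be a pointwise estimator, and let $X$ hold three further unlabeled contexts. On every instance, the plug-in estimator $b=L_3[f(\mathcal D_n,\cdot)](X)$ has risk at most that of $f$. Hence every class $\mathcal P$ satisfies*
$$\mathrm{PL}_{n+3}(\mathcal P)\le\mathrm{PW}_n(\mathcal P)\le\mathrm{PL}_n(\mathcal P).$$

This leaves open whether a better conversion exists. It could be biased, reuse the training contexts, read the extra labels, or be tailored to $\mathcal P$. The next theorem shows that none of these can save a single sample in general. Put $\Psi(z)=z/(1+z)$.

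**Theorem 2.** *Fix an odd $k\ge3$, an integer $n_0\ge0$, and $\eta,\epsilon>0$. There are a dimension $p$ and a class $\mathcal P$ such that*
$$\mathrm{PW}_n(\mathcal P)\le\Psi(\eta c_{n+3,k})+\epsilon\qquad(0\le n\le n_0),$$
$$\mathrm{PL}_N(\mathcal P)\ge\Psi(\eta c_{N,k})-\epsilon\qquad(1\le N\le n_0+3).$$
*Every instance in $\mathcal P$ has $\|\theta\|_2\le1$ and $1\le\|\theta\|_\Sigma^2\le1+\epsilon$. For some $d\le\epsilon p$, each $\theta$ is $d$-sparse, and each $\Sigma$ is a rank-$d$ matrix plus a small multiple of the identity.*

Together with Theorem 1, this places both $\mathrm{PW}_n$ and $\mathrm{PL}_{n+3}$ within $\epsilon$ of $\Psi(\eta c_{n+3,k})$. The two minimax risks therefore follow the same strictly decreasing curve, three samples apart.

**Corollary 1.** *For every $n\ge0$ and $\epsilon>0$, some class $\mathcal P$ of this form satisfies*
$$\mathrm{PW}_n(\mathcal P)\le\epsilon\qquad\text{and}\qquad\mathrm{PL}_{n+2}(\mathcal P)\ge1-\epsilon.$$

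For comparison, the estimator $b=0$ has risk at most $1+\epsilon$ on this class.

Theorem 1 does not extend from Gaussian to sub-Gaussian contexts.

**Proposition 1.** *For $p\ge2$, there is a class with centered $C$-sub-Gaussian contexts and known covariance $\operatorname{diag}(I_{p-1},1/3)$ on which $\mathrm{PW}_0=0$ and $\mathrm{PL}_N\ge1-N/(p-1)$.*

### 6.1 Scenario 1: Explore-then-Commit

Suppose an algorithm explores and then commits to $\arg\max_if^{(i)}(\mathcal D,x^{(i)})$, as HOPE does. Let $\rho_i$ be the risk of $f^{(i)}$.

**Proposition 2.** *Allow any $K$ and any dependence between arms. After three more rounds, one can commit to fixed vectors $b^{(i)}$ with risks at most $\rho_i$. Both rules have expected regret at most $(2\sum_i\rho_i)^{1/2}$ per committed round.*

Thus any adaptivity in risk that PWE has across the two sparsities is also achieved by one fixed vector per arm.

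### 6.2 Scenario 2: Two Arms

The next two results compare actual regrets, for arbitrary algorithms.

**Theorem 3.** *Let $K=2$. Suppose the two contexts are either equal or jointly Gaussian with positive definite covariance. Let $s$ be the standard deviation of the gap between the mean rewards. For every algorithm $\mathcal A$, every such instance and every $T$,*
$$R_{\mathrm{SPIN}(\mathcal A)}(T)\le C\,R_{\mathcal A}(T)+7s.$$

### 6.3 Scenario 3: Independent Arms

**Theorem 4.** *Suppose the arms' contexts are independent. For every algorithm $\mathcal A$, every instance with $s_{\min}>0$ and every $T$,*
$$R_{\mathrm{SPIN}(\mathcal A)}(T)\le CK^24^K\kappa^3\,R_{\mathcal A}(T)+10Ks_{\max}.$$

SPIN needs no knowledge of the covariances, the $s_i$, or the structure that $\mathcal A$ exploits.

### 6.4 Scenario 4: Three Correlated Arms

Let three arms share a context $x\sim\mathcal N(0,I_p)$, with $p\ge2$, $\theta^{(1)}=e_1$ and $\theta^{(2)}=-e_1$. Instance A has $\theta^{(3)}=e_1/2$, and instance B has $\theta^{(3)}=2e_1$. Write $R^A,R^B$ for the regrets at horizon $T$, and hold $\sigma$ fixed.

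**Theorem 5.** *Some algorithm has $R^A=O(\sqrt{\log T})$ and $R^B=O(\sqrt{T\log T})$. Every plug-in algorithm satisfies*
$$R^A+R^B\ge\frac T{12}\exp(-9R^A/\sigma^2).$$
*In particular, a plug-in algorithm with $R^B\le T^{0.9}$ has $R^A=\Omega(\log T)$.*

The advantage here comes from exploration. A general policy can wait for an unusually large context before testing a doubtful arm, whereas a plug-in policy ignores the context's length.

## 7 Conclusions

With Gaussian contexts, fitting an estimator to the query saves at most three samples, and at every sample size there are classes where it saves all three. For two arms, or a fixed number of independent arms with comparable signals, plug-in play matches every adaptive algorithm up to constants. Larger gains are possible with non-Gaussian contexts or through exploration among correlated arms.

## References

1. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359.
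2. H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
3. J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.
4. H. Bastani, M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.
5. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
6. O. Hanna, L. Yang, C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. arXiv:2211.05632.
7. B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. arXiv:1910.06996.
8. W. Härdle, T. Stoker. Investigating smooth multiple regression by the method of average derivatives. *JASA*, 1989.
9. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
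10. S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
11. J. Komiyama, M. Imaizumi. High-dimensional contextual bandit problem without sparsity. NeurIPS, 2023.
12. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
13. J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
14. M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic Lasso bandit. ICML, 2021.
15. O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
16. N. Tripuraneni, L. Mackey. Single point transductive prediction. ICML, 2020.
17. R. Zhao, Z. Chen, Z. Zheng. Navigating sparsities in high-dimensional linear contextual bandits. arXiv:2510.08435.
18. J. Zhao, Y. Zhou, Y. Liu. Estimation of linear functionals in high-dimensional linear models: from sparsity to nonsparsity. *JASA*, 2024.

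## A Related Works

**Pointwise prediction.** The closest works are [16, 18], which use the query to improve on particular plug-in estimators such as Lasso and ridge. Their queries may be fixed or come from a shifted distribution, and Theorem 1 does not limit those gains. We treat queries from the training distribution, as in [17], and compare against all plug-in estimators.

**Proper and improper learning.** Nonlinear predictors are necessary in distribution-free linear regression [13, 15]. They can be rounded when the context law is known [1]. We know of no earlier exact threshold for the Gaussian model with unknown covariance. The derivative gained in Lemma 1 parallels the classical smoothing by spherical means in Kirchhoff's formula. The prior in Theorem 2 uses the familiar device of hiding a signal in one high Hermite degree, as in [5].

**Linear policies in bandits.** Random or symmetric contexts are known to give greedy policies free exploration [2, 10, 14]. SPIN turns this into an exact simulation of another algorithm. Linear argmax policies also underlie the reduction in [6], whose input is a non-contextual linear bandit algorithm. Theorem 5 uses the change of measure of [12]. Sub-logarithmic regret through a different mechanism appears in [7].

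## B Proofs for Estimation

We use the following standard Hermite facts [9]. Let $(z,z')$ be standard Gaussian vectors with cross-covariance $\varrho I$. Mehler's formula states that $\mathbb E f(z)g(z')=\sum_j\varrho^j\langle f_{[j]},g_{[j]}\rangle$. The gradient $\nabla f_{[k]}$ has pure degree $k-1$, and $\mathbb E\|\nabla f_{[k]}\|^2=k\|f_{[k]}\|^2$. The functions $H_j(\langle u,\cdot\rangle)$ with $\|u\|=1$ span the space of pure degree $j$.

### B.1 Proofs of Lemma 1 and Theorem 1

For Borel $f$, let $F_l(X)=\int a_lf(Xa)\,d\omega_m(a)$. Let $\chi_r$ be a standard mollifier of radius $1/r$ on $\mathbb R^{p\times m}$. Define
$$L_mf(X)=\lim_{r\to\infty}\sum_{l=1}^m\nabla_{x_l}(\chi_r*F_l)(X),$$
with $r$ running through the integers and any undefined integral or limit set to zero. This definition does not involve $\Sigma$, and it is jointly measurable in $X$ and any data on which $f$ depends. For smooth $f$ it equals (2), because $\sum_la_l^2=1$.

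First let $f$ be a polynomial. Whitening reduces the claim to $\Sigma=I$. The pair $(Xa,Xa')$ has cross-covariance $\langle a,a'\rangle I$, so
$$\mathbb E\|L_mf\|^2=\iint\sum_{k\ge1}k\langle a,a'\rangle^{k-1}\|f_{[k]}\|^2\,d\omega_m\,d\omega_m=\sum_{k\text{ odd}}c_{m,k}\|f_{[k]}\|^2.$$

For general $f$, take polynomials $f^\nu\to f$ in $L^2$. By Jensen's inequality, $F_l^\nu\to F_l$ in $L^2$. Since $c_{m,k}\le1$ for $m\ge3$, the sequence $L_mf^\nu$ also converges in $L^2$.

The Gaussian density is bounded below on compact sets. Hence this limit is the weak derivative $\sum_l\nabla_{x_l}F_l$. Its mollifications converge to it almost everywhere, so it equals $L_mf$. Linearity, the norm identity and compatibility with linear changes of variables all pass to the limit. This proves Lemma 1.

For Theorem 1, assume the risk of $f$ is finite and condition on its data and seed. Since $L_3\langle\theta,\cdot\rangle=\theta$ and $c_{3,k}=1$, Lemma 1 gives
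$$\mathbb E_X\|L_3f-\theta\|_\Sigma^2\le\|f-\langle\theta,\cdot\rangle\|_{L^2}^2.$$
Averaging over the data completes the proof. ∎

### B.2 Proof of Theorem 2

*Step 1. The prior.* Take integers $p\ge d>n_0+3$ and put $\delta=(\eta p)^{-1/2}$. Unless stated otherwise, limits are taken with **first $p\to\infty$ and then $d\to\infty$**. We may assume $\delta\le1/9$.

Let $\gamma=\mathcal N(0,I_d)$ and define the odd polynomial
$$h(v)=\frac{\sqrt d}{\mu_{d,k+1}}\int u_1H_k(\langle u,v\rangle)\,d\omega_d(u).$$
It has pure degree $k$ and satisfies
$$\mathbb E_\gamma\big[h(v)H_k(\langle z,v\rangle)\big]=\sqrt d\,z_1\|z\|^{k-1}\qquad(z\in\mathbb R^d).\tag{4}$$
For unit $z$, this follows from Mehler's formula and $\int u_1\langle u,z\rangle^kd\omega_d=z_1\mu_{d,k+1}$. For other $z$, use that $H_k(\lambda t)-\lambda^kH_k(t)$ has degree less than $k$ in $t$.

Put $h_\delta=h\mathbf 1\{|h|\le\delta^{-1/2}\}$. Then $\nu=(1+\delta h_\delta)\gamma$ is a probability law whose density relative to $\gamma$ lies within $1\pm\sqrt\delta$.

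Let $V\in\mathbb R^{p\times d}$ have i.i.d. rows $v_j\sim\nu$. Almost surely there is a unique $\theta(V)$, supported on the first $d$ coordinates, with $V^\top\theta=\sqrt d\,e_1$. Set $\Sigma_\iota(V)=VV^\top/d+\iota^2I$. Contexts and mean rewards can then be written as
$$x=Vg/\sqrt d+\iota\xi,\qquad\langle\theta,x\rangle=\langle e_1,g\rangle+\iota\langle\theta,\xi\rangle,$$
where $g$ and $\xi$ are independent standard Gaussian vectors. We take $\iota=0$ until Step 5.

*Step 2. A pointwise estimator.* Let $l=n+1$ and $c=c_{n+3,k}$. Collect the training contexts and the query in $W=VG/\sqrt d$, where $G=[g_1,\dots,g_l]$. The target is $t=\langle e_1,g_l\rangle$. Define
$$\tilde f(W)=\frac l{p\delta}\sum_{j=1}^p\int a_lH_k\big((Wa)_j\big)\,d\omega_l(a)=\frac1{p\delta}\sum_{j=1}^p\varphi_G(v_j),$$
where $\varphi_G(v)=l\int a_lH_k(\langle v,Ga\rangle/\sqrt d)\,d\omega_l(a)$.

Since $\varphi_G$ is odd, $\mathbb E_\nu\varphi_G=\delta\,\mathbb E_\gamma[h_\delta\varphi_G]$. Therefore $\tilde f-t=A+B$, with
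$$A=\mathbb E_\gamma[h_\delta\varphi_G]-t,\qquad B=\sqrt{\eta/p}\,\sum_j\psi_j,\qquad\psi_j=\varphi_G(v_j)-\mathbb E_\nu\varphi_G.$$
Regard these as elements of the Hilbert space $\mathcal H$ of square-integrable functions of $G$. For fixed $d$, the function $\varphi_G(v)$ is a polynomial in $(G,v)$ and $|h_\delta|\le|h|$. Dominated convergence thus applies as $p\to\infty$.

By (4), as $p\to\infty$,
$$A\to l\int a_l\langle e_1,Ga\rangle\big(\|Ga/\sqrt d\|^{k-1}-1\big)\,d\omega_l(a)\quad\text{in }\mathcal H.$$
This tends to zero in $\mathcal H$ as $d\to\infty$, because $\|Ga\|^2/d\sim\chi_d^2/d\to1$ in every $L^r$ with $r<\infty$.

The $\psi_j$ are i.i.d. and centered. Their covariance operator $\mathcal C$ has kernel $\operatorname{Cov}_\nu(\varphi_G,\varphi_{G'})$. As $p\to\infty$, this kernel tends to $Q(G,G')=\mathbb E_\gamma[\varphi_G\varphi_{G'}]$.

The function $Q$ is a polynomial, with coefficients independent of $d$, in the entries of $[G,G']^\top[G,G']/d$. For independent $G,G'$, that matrix tends to $I_{2l}$ in every $L^r$ with $r<\infty$. At $I_{2l}$ the polynomial vanishes, since $\varphi_G$ and $\varphi_{G'}$ are then independent and centered. Using Mehler's formula and (1) on the diagonal $G'=G$, we obtain
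$$\|\mathcal C\|_{\rm HS}\to0,\qquad\operatorname{tr}\mathcal C\to l^2\iint a_la_l'\langle a,a'\rangle^k\,d\omega_l\,d\omega_l=l\mu_{l,k+1}=c.$$

With expectations over $V$, we have $\mathbb E\|B\|_{\mathcal H}^2=\eta\operatorname{tr}\mathcal C$ and
$$\operatorname{Var}\|B\|_{\mathcal H}^2\le\eta^2\Big(\frac{\mathbb E\|\psi_1\|_{\mathcal H}^4}p+2\|\mathcal C\|_{\rm HS}^2\Big)\to0,\qquad\mathbb E\langle B,t\rangle_{\mathcal H}^2\le\eta\|\mathcal C\|_{\rm HS}\to0.$$
Take $\lambda=1/(1+\eta c)$. The risk of $\lambda\tilde f$ at $V$ then satisfies
$$\|\lambda A+\lambda B-(1-\lambda)t\|_{\mathcal H}^2\to\lambda^2\eta c+(1-\lambda)^2=\Psi(\eta c)\quad\text{in probability}.\tag{5}$$

*Step 3. A Bayes bound for plug-in estimators.* Now let $G\in\mathbb R^{d\times N}$ hold the latent vectors of $N$ samples. Let $\mathcal F$ be generated by $G$, $VG$, and any auxiliary randomness independent of $(V,G)$.

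Let $E$ be the column span of $G$ and $P$ the projection onto $E^\perp$. Put $\rho=\|Pe_1\|$ and $e=Pe_1/\rho$. For an $\mathcal F$-measurable vector $b$, define
$$\ell(b)=\|P(V^\top b/\sqrt d-e_1)\|^2.$$

Given $\mathcal F$, the vectors $Pv_j$ are independent. Relative to the standard Gaussian on $E^\perp$, each has density $(1+\delta h_\delta)/(1+\delta\bar h_\delta)$, where $\bar h_\delta=\mathbb E_\gamma[h_\delta\mid(I-P)v]$. This density lies in $[\beta,1/\beta]$, with $\beta=(1-\sqrt\delta)/(1+\sqrt\delta)\ge1/2$. In particular, each conditional covariance has trace at least $\beta(d-N)$. Also,
$$m_j:=\mathbb E[\langle e,v_j\rangle\mid\mathcal F]=\frac{\delta q_\delta(v_j)}{1+\delta\bar h_\delta(v_j)},\qquad q_\delta:=\mathbb E_\gamma[h_\delta\langle e,v\rangle\mid(I-P)v].$$
Split the loss into squared bias and variance, keep only the bias along $e$, and minimize over $b$. This gives
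$$\mathbb E[\ell(b)\mid\mathcal F]\ge\Big(\frac{\langle b,m\rangle}{\sqrt d}-\rho\Big)^2+\frac{\beta(d-N)}d\|b\|^2\ge\frac{\rho^2}{1+\|m\|^2/(\beta(d-N))}=:\ell_*.\tag{6}$$

It remains to bound $\|m\|$. Define $q$ like $q_\delta$, with $h$ in place of $h_\delta$. Expanding $h$ in a product Hermite basis adapted to $E$ and $e$ shows that $q$ has pure degree $k-1$ on $E$. Differentiate (4) at a unit vector $u\in E$ in the direction $e$. Since $H_k'=\sqrt kH_{k-1}$,
$$\mathbb E_\gamma\big[q\,H_{k-1}(\langle u,v\rangle)\big]=\rho\sqrt{d/k}\qquad\text{for every unit }u\in E.$$
These inner products determine $q$. By Mehler's formula,
$$q(v)=\frac{\rho\sqrt{d/k}}{\mu_{N,k-1}}\int H_{k-1}(\langle u,v\rangle)\,d\omega_N(u),\qquad\mathbb E_\gamma q^2=\frac{\rho^2d}{c_{N,k}},$$
where the integral is over the unit sphere of $E$.

Conditional Cauchy–Schwarz gives $\|q_\delta-q\|_{L^2}\le\|h_\delta-h\|_{L^2}$. Since $p\delta^2=1/\eta$,
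$$\mathbb E\big[\|m\|^2\mid G\big]\le\frac{\big(\sqrt{d/c_{N,k}}+\|h_\delta-h\|_{L^2}\big)^2}{\eta(1-\sqrt\delta)}.$$
Apply Jensen's inequality to $\ell_*$ given $G$, and use $\mathbb E\rho^2=1-N/d$. We obtain
$$\mathbb E\ell_*\ge\Psi(\eta c_{N,k})-o(1).\tag{7}$$

*Step 4. Removing an event of small probability.* Let $z_j=Pv_j-\mathbb E[Pv_j\mid\mathcal F]$. The density bounds imply $\mathbb E[\|z_j\|^4\mid\mathcal F]\le C\,\mathbb E[\|z_j\|^2\mid\mathcal F]^2$. Independent centered vectors satisfy
$$\mathbb E\Big\|\sum_jb_jz_j\Big\|^4\le\sum_jb_j^4\,\mathbb E\|z_j\|^4+3\Big(\sum_jb_j^2\,\mathbb E\|z_j\|^2\Big)^2.$$
Applying this given $\mathcal F$ and adding the conditional mean yields $\mathbb E[\ell^2\mid\mathcal F]\le C\,\mathbb E[\ell\mid\mathcal F]^2$. For any event $\Omega$, Cauchy–Schwarz then gives
$$\mathbb E[\ell\mathbf 1_\Omega\mid\mathcal F]\ge\mathbb E[\ell\mid\mathcal F]\Big(1-C\sqrt{\Pr(\Omega^c\mid\mathcal F)}\Big)_+.$$
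Since $\ell_*\le1$, equations (6) and (7) imply, uniformly in $b$ and $\Omega$,
$$\mathbb E[\ell(b)\mathbf 1_\Omega]\ge\Psi(\eta c_{N,k})-o(1)-C\sqrt{\Pr(\Omega^c)}.\tag{8}$$

*Step 5. The class.* Choose $\alpha\in(0,1/2)$ with $C\sqrt{2\alpha}\le\epsilon/2$. Choose $d$, and then $p\ge d/\epsilon$, so large that the following hold:

- The $o(1)$ in (8) is at most $\epsilon/2$ for all $1\le N\le n_0+3$.
- There is a compact set $\mathcal V$ of prior probability at least $1-\alpha$ on which the first $d$ rows of $V$ are independent and the risks in (5) are at most $\Psi(\eta c_{n+3,k})+\epsilon/2$ for all $n\le n_0$.

Let $M=\max_{\mathcal V}\|\theta(V)\|_2$ and $\mathcal P=\{(\Sigma_\iota(V),\theta(V)):V\in\mathcal V\}$. The risk of $\lambda\tilde f$ is a polynomial in $(V,\theta,\iota)$. Hence the claimed upper bounds hold for all sufficiently small $\iota>0$.

For the lower bound, draw $V$ from the prior. Given $V$, $G$ and the vectors $\xi_\tau$, maximally couple the true labels with ideal labels $\langle e_1,g_\tau\rangle+\varepsilon'_\tau$, where the $\varepsilon'_\tau$ are independent $\mathcal N(0,\sigma^2)$ noises. For $V\in\mathcal V$, the two label vectors differ with probability at most $\iota M\sqrt N/\sigma$. This is at most $\alpha$ for small $\iota$.

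Let $b$ be any plug-in estimator, and let $b'$ be its output on the true contexts and ideal labels. Then $b'$ is $\mathcal F$-measurable. Let $\Omega$ be the event that $V\in\mathcal V$ and the labels agree. Since $\|b-\theta\|_{\Sigma_\iota}^2\ge\ell(b)$, equation (8) gives
$$\sup_{\mathcal P}\mathbb E\|b-\theta\|_\Sigma^2\ge\mathbb E[\ell(b')\mathbf 1_\Omega]\ge\Psi(\eta c_{N,k})-\epsilon.$$

Finally, $\|\theta\|_\Sigma^2=1+\iota^2\|\theta\|_2^2\le1+\epsilon$ for small $\iota$. Multiplying contexts by $M$ and dividing parameters by $M$ preserves both minimax risks and gives $\|\theta\|_2\le1$. ∎

### B.3 Proof of Corollary 1

By (1),
$$\frac{c_{n+2,k}}{c_{n+3,k}}=\prod_{j=1}^{(k-1)/2}\Big(1+\frac1{n+2j}\Big)\to\infty\qquad(k\to\infty).$$
With $\eta=(c_{n+2,k}c_{n+3,k})^{-1/2}$, we get $\Psi(\eta c_{n+3,k})\to0$ and $\Psi(\eta c_{n+2,k})\to1$. Apply Theorem 2 with large $k$, $n_0=n$ and accuracy $\epsilon/2$. ∎

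### B.4 Proof of Proposition 1

For a unit vector $u\in\mathbb R^{p-1}$, let $\theta=(u,0)$ and $x=(z,\zeta\Phi(\langle u,z\rangle))$. Here $z\sim\mathcal N(0,I_{p-1})$, $\zeta$ is an independent uniform sign, and $\Phi$ is the normal distribution function. This context has the stated covariance and is $C$-sub-Gaussian. The predictor $\Phi^{-1}(|x_p|)$ is exact and uses no data.

Now draw $u$ uniformly. The data depend on $u$ only through the numbers $\langle u,z_\tau\rangle$. Given those numbers and the $z_\tau$, the component of $u$ orthogonal to $z_1,\dots,z_N$ is symmetric about zero. Every plug-in estimator therefore has Bayes risk at least the expected squared norm of that component, which is at least $1-N/(p-1)$. ∎

## C Proofs for Bandits

### C.1 Proof of Lemma 2

After whitening, rotating and rescaling $\Delta$, assume $\Sigma=I$ and $\Delta=e_1$. Write $x=(t,z)$ and $y=X^\top e_1\sim\mathcal N(0,I_7)$. Put $g=\pi-\operatorname{sign}t$, so that $|g|\le2$ and $\mathbb E|g||t|=2r_\Delta(\pi)$.

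*Step 1. The optimal policy.* Under $\omega_7$, the coordinate $a_1$ has density $\frac{15}{16}(1-a_1^2)^2$. Apply (2) to $\tanh(t/\epsilon)$ and let $\epsilon\to0$, using the $L^2$ continuity from Lemma 1. This gives
$$L_7(\operatorname{sign}t)=\frac{15}{8\|y\|}e_1,\qquad\text{so}\qquad\Lambda w-e_1=\tfrac8{15}\|y\|L_7g.$$

*Step 2. A weighted bound.* For a polynomial vector field $F(X)$, Gaussian integration by parts gives
$$\mathbb E\|y\|^2\|F\|^2=7\,\mathbb E\|F\|^2+2\,\mathbb E\langle F,(y\cdot\nabla_y)F\rangle.$$
The last term is at most $\frac12\mathbb E\|y\|^2\|F\|^2+2\,\mathbb E\|\nabla F\|^2$. Hence $\mathbb E\|y\|^2\|F\|^2\le14\,\mathbb E\|F\|^2+4\,\mathbb E\|\nabla F\|^2$.

The field $L_7g_{[k]}$ has pure degree $k-1$, and $c_{7,k}=15/((k+2)(k+4))$. Truncating the Hermite series and applying Fatou's lemma along a subsequence, we get
$$\mathbb E\|y\|^2\|L_7g\|^2\le\sum_{k\text{ odd}}(4k+10)c_{7,k}\|g_{[k]}\|^2\le60\sum_{k\ge0}\frac{\|g_{[k]}\|^2}{k+1}.$$

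*Step 3. Comparison with regret.* Let $\hat g_j(z)=\mathbb E_t[g(t,z)H_j(t)]$. Total degree is at least degree in $t$, so the last sum is at most $\mathbb E_z\sum_j\hat g_j(z)^2/(j+1)$.

Fix $z$ and $J$. Put $\varrho=\mathbb E_t|g||t|$ and $u=\sum_{j\le J}\hat g_jH_j/(j+1)$. Then
$$S:=\sum_{j\le J}\frac{\hat g_j^2}{j+1}=\mathbb E_t[gu]=\mathbb E_t[u^2+u'^2].$$
By Cauchy–Schwarz, the region $|t|>1$ contributes at most $\sqrt{2\varrho S}$ to $\mathbb E_t[gu]$. On $[-1,1]$, the one-dimensional Sobolev inequality gives $|u|\le C\sqrt S$. Moreover,
$$\mathbb E_t|g|\le2\Pr(|t|\le\sqrt\varrho)+\sqrt\varrho\le3\sqrt\varrho.$$
Thus $S\le C\sqrt{\varrho S}$, and so $S\le C\varrho$. Letting $J\to\infty$ and averaging over $z$ proves the first bound.

*Step 4. Halfspaces.* If $w$ makes $\Sigma$-angle $\phi$ with $\Delta$, its halfspace has regret $\|\Delta\|_\Sigma(1-\cos\phi)/\sqrt{2\pi}$. For every $\lambda\ge0$, we have $1-\cos\phi\le2\|\lambda w-\Delta\|_\Sigma^2/\|\Delta\|_\Sigma^2$. Therefore
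$$r_\Delta(\operatorname{sign}\langle w,\cdot\rangle)\le\|\lambda w-\Delta\|_\Sigma^2/\|\Delta\|_\Sigma.\tag{9}$$
When $w=0$, the right side bounds the regret of every policy. Taking $\lambda=\Lambda$ proves the second bound. ∎

### C.2 Proof of Lemma 3

*Step 1. Each comparison has small regret.* Let $t_i=\langle\theta^{(i)},x^{(i)}\rangle$ and $\Gamma(x)=\max_it_i-t_{\pi(x)}$. Let $\Delta_j$ be the stacked vector with $\langle\Delta_j,x\rangle=t_1-t_j$.

If $\pi_j(x)=1$ but $t_j>t_1$, the witnessing signs satisfy $\Gamma(\zeta\circ x)\ge t_j-t_1$.

Suppose instead that $\pi_j(x)=-1$ but $t_1>t_j$. Choose the signs of all other arms to make their mean rewards nonpositive. With $\zeta_1=\zeta_j=1$, the policy avoids arm 1 and loses at least $(t_1)_+-(t_j)_+$. With $\zeta_1=\zeta_j=-1$, it avoids arm $j$ and loses at least $(-t_j)_+-(-t_1)_+$. These two losses sum to $t_1-t_j$.

In either case, the loss of $\pi_j$ at $x$ is at most $\sum_\zeta\Gamma(\zeta\circ x)$. Each $\zeta\circ x$ has the law of $x$, so $r_{\Delta_j}(\pi_j)\le2^Kr(\pi)$.

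By Lemma 2 there are $X$-measurable scalars $\Lambda_j>0$ such that
$$\epsilon_j^2:=\|\Lambda_ju_j-\theta^{(1)}\|_{\Sigma^{(1)}}^2+\|\Lambda_jv_j-\theta^{(j)}\|_{\Sigma^{(j)}}^2\quad\text{satisfies}\quad\mathbb E\epsilon_j^2\le Cs_{\max}2^Kr(\pi).\tag{10}$$

*Step 2. The scales agree.* Condition on $X$, and suppose every $\epsilon_j\le s_{\min}/2$. Put $\lambda=\|Z^\top\theta^{(1)}\|$, $u=\Lambda_ju_j$ and $v=\Lambda_jv_j$. Then
$$\lambda b^{(j)}-\theta^{(j)}=v-\theta^{(j)}+v\Big(\frac{\|Z^\top\theta^{(1)}\|}{\|Z^\top u\|}-1\Big).$$
Split $\theta^{(1)}-u$ into parts parallel and $\Sigma^{(1)}$-orthogonal to $u$. Since $\mathbb E[1/\chi_3^2]=1$,
$$\mathbb E_Z\frac{\|Z^\top(\theta^{(1)}-u)\|^2}{\|Z^\top u\|^2}\le\frac{3\epsilon_j^2}{\|u\|_{\Sigma^{(1)}}^2}\le\frac{12\epsilon_j^2}{s_{\min}^2}.$$
Also $\|v\|_{\Sigma^{(j)}}\le\frac32s_{\max}$. Hence $\mathbb E_Z\|\lambda b^{(j)}-\theta^{(j)}\|_{\Sigma^{(j)}}^2\le56\kappa^2\epsilon_j^2$. The same argument bounds the error of $\lambda b^{(1)}$ by $56\kappa^2\epsilon_2^2$.

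*Step 3. Summation.* The regret of a plug-in policy is at most the sum of the regrets of its pairwise comparisons. By (9),
$$r(b)\le\frac K{s_{\min}}\sum_i\|\lambda b^{(i)}-\theta^{(i)}\|_{\Sigma^{(i)}}^2.$$
By (10), the event considered in Step 2 contributes at most $CK^22^K\kappa^3r(\pi)$ to $\mathbb E\,r(b)$. By Markov's inequality, its complement has probability at most $CK2^Ks_{\max}r(\pi)/s_{\min}^2$. Every policy has regret at most $\sum_i\mathbb E|t_i|\le Ks_{\max}$, which completes the proof. ∎

### C.3 Scenario 1: Proof of Proposition 2

Three more rounds supply three fresh contexts for every arm, whichever arms are pulled. Apply Theorem 1 to each arm, conditionally on the exploration data.

A greedy rule that chooses the wrong arm loses at most the sum of the absolute prediction errors of the chosen and optimal arms. This is at most $(2\sum_i\mathrm{error}_i^2)^{1/2}$. Jensen's inequality gives the regret bound for both rules. ∎

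### C.4 Scenarios 2 and 3: Proofs of Theorems 3 and 4

In Theorem 3 we may assume $s>0$. Let $q=1/2$ in the two-arm version and $q=2^{-K}$ in the independent version. Condition on everything before a round of step 3, including the stored contexts.

Every allowed sign change preserves the context law. Thus $x'=\zeta\circ x$ has that law and is independent of $\zeta$. The pattern of $x$ is obtained from the pattern of $x'$ by applying the signs, so it is uniform given $x'$. The round is therefore accepted with probability $q$, independently of $x'$.

On acceptance, $I=\pi(x')$ and
$$\zeta_Iy=\langle\theta^{(I)},x'^{(I)}\rangle+\zeta_I\varepsilon,$$
where $\zeta_I\varepsilon$ is independent $\mathcal N(0,\sigma^2)$ noise. By induction, the internal copy of $\mathcal A$ has exactly the law of a real run, conditionally on the stored contexts. In particular, its policies $\pi_\tau$ are independent of those contexts.

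Continue play until that copy has completed $T$ rounds. This takes at least $T$ real rounds and can only increase regret. Let $b_\tau$ be the rounding of $\pi_\tau$. Stage $\tau$ has expected length $1/q$, and each of its rounds has conditional expected regret $r(b_\tau)$. The regret after step 1 is thus at most
$$q^{-1}\sum_{\tau\le T}\mathbb E\,r(b_\tau).$$
Apply Lemma 2 or Lemma 3 conditionally on $\pi_\tau$. Step 1 costs at most $7s$ or $10Ks_{\max}$, respectively. ∎

### C.5 Scenario 4: Proof of Theorem 5

*Upper bound.* Write $t=\langle e_1,x\rangle$ and $M=\lceil4\sigma^2\rceil$. Pull arm 3 on the first $M$ rounds with $t\ge\sqrt{\log T}$. On the other rounds up to that time, play optimally for A. Then estimate arm 3's slope by least squares, and play optimally for B if the estimate exceeds $5/4$ and for A otherwise.

Given the contexts, the estimate is Gaussian with variance at most $\sigma^2/(M\log T)$. The test therefore errs with probability at most $1/T$, contributing $O(1)$ regret. Under A, the $M$ exploratory pulls cost $O(\sqrt{\log T})$ in expectation. Under B, the waiting phase costs $O(M/\Pr(t\ge\sqrt{\log T}))=O(\sqrt{T\log T})$.

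*Lower bound.* Fix a plug-in policy and a plane containing $b^{(3)}-b^{(1)}$ and $b^{(3)}-b^{(2)}$. Whether the pulled arm $I$ is 3 depends only on the direction of the projection of $x$ onto this plane.

Given that direction, $t=aU+a'U'$, where $U\sim\chi_2$ and $U'\sim\mathcal N(0,1)$ are independent and $a^2+a'^2\le1$. Conditionally,
$$\mathbb Et^2=2a^2+a'^2\le2\sqrt2\max(|a|,|a'|),\qquad\mathbb E|t|\ge\sqrt{2/\pi}\max(|a|,|a'|).$$
Hence $\mathbb E[t^2\mathbf 1\{I=3\}]\le4\,\mathbb E[|t|\mathbf 1\{I=3\}]$.

Under A, pulling arm 3 costs at least $|t|/2$. The chain rule bounds the divergence between the two laws of the history and seed:
$$\mathrm{KL}(P_A\|P_B)=\frac9{8\sigma^2}\sum_{\tau\le T}\mathbb E_A[t_\tau^2\mathbf 1\{I_\tau=3\}]\le\frac{9R^A}{\sigma^2}.$$

When $t>0$, pulling arm 3 loses $t/2$ under A, and any other choice loses at least $t$ under B. So for every policy, the one-round regrets under A and B sum to at least $\mathbb E[t_+]/2>1/6$.

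The Bretagnolle–Huber inequality [3] states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Apply it to the laws of the history and seed before each round, and sum over rounds. This gives $R^A+R^B\ge\frac T{12}e^{-9R^A/\sigma^2}$. ∎

## D Limitations and Future Work

- *Computation.* The results concern statistical power, and no experiments are reported. For smooth $f$, Theorem 1 requires a two-dimensional integral. We give no running-time bound for general $f$ or for SPIN.
- *The hard classes.* The classes in Theorem 2 are specially constructed and have very large dimension, with sparsity exceeding the sample size. They show that the threshold is sharp over all classes, not that familiar sparse classes exhibit it.
- *Many arms.* We do not know whether the factor $4^K$ in Theorem 4 can be made polynomial, or whether correlated arms can force more than a polylogarithmic loss.
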